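# CapInfoRL: Near-optimal exploration without resets through capped information gain

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxInfoRL and related methods explore by adding a one-step information gain to the task reward and treating the sum as stationary. We ask how well information gain can explore in a general Markov decision process (MDP), along one trajectory without resets. We first show that the stationary treatment can fail completely. There are problems where regret $O(\sqrt T)$ is attainable, but an idealized MaxInfoRL has regret at least $2T/3$ however its temperatures and discount are tuned.

We then give an algorithm, CapInfoRL, that is near-optimal for every prior. It caps the disagreement credited to each ensemble member and tunes itself against a universal information target. Suppose some agent keeps its regret within $U$ from every start state, on average over a prior on $m$ models. Then CapInfoRL has Bayesian regret $O(U\log^2T\log(mT))$, with no assumption on structure, mixing or diameter. On finite MDPs it runs in quasi-polynomial time, or in polynomial time at the cost of a factor $T^\varepsilon$. The three logarithms cannot be reduced to $2-\varepsilon$ unless NP has randomized quasi-polynomial algorithms.

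## 1 Introduction

Intrinsic rewards promise a general method of exploration: learn a model, reward the agent for reducing its uncertainty, and leave the rest to a planner. MaxInfoRL (Sukhija et al., 2025a) is a successful instance. Its regret guarantee covers only an $\epsilon$-greedy variant in kernel bandits, and its authors leave the MDP case open. They also point to two difficulties. Information gain is not a Markov reward, although they treat it as one. And they know of no task-independent target for how much information to seek.

Later work obtains sublinear regret without resets for kernel dynamics under stability assumptions (Sukhija et al., 2025b). That leaves the general promise untested: *can information gain explore nearly as well as any agent, on every problem?* We show that it can, once both difficulties are resolved.

**Contributions**

1. We prove that treating information gain as a stationary reward causes linear regret under every tuning rule (Theorem 3.1).
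2. We propose CapInfoRL and prove that it competes with every agent, for every prior, along a single trajectory (Theorem 3.2). The ratio involves no diameter, span, mixing time or episode length. To our knowledge, this is the first such guarantee without resets.
3. We implement it in quasi-polynomial time on finite MDPs (Corollary 3.4), and show that the resulting ratio is within about one logarithm of the best possible (Theorem 4.3).

## 2 Background

### 2.1 Problem setting

A model $M$ is a transition kernel $P_M(z)$, with $z=(s,a)$, on standard Borel spaces $\mathcal S$ and $\mathcal A$. The reward is part of the next state, $r_t=r(s_{t+1})\in[0,1]$, so unknown and noisy rewards are included. The true model is drawn from a known prior $\nu_1$ on a class $\mathcal M$ of $m$ models, which plays the role of an ensemble. The agent starts in a given state and is never reset.

Let $g_M\in[0,1]$ be the optimal long-run average reward of $M$. Our main theorem holds for any given numbers $g_M\in[0,1]$. The regret and Bayesian regret are
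$$
\mathrm{Reg}_t=t\,g_M-\sum_{u\le t}r_u,\qquad \mathrm{BR}_T=\mathbb E\,\mathrm{Reg}_T .
$$

The *maximum information gain* $\Gamma_T$ is the supremum, over priors on $\mathcal M$, start states and agents, of the mutual information between $M$ and $T$ steps of interaction. Always $\Gamma_T\le\log m$.

It can be much smaller. Suppose the noise is Gaussian and each of $d$ coordinates of the dynamics has RKHS norm at most $B$. Then $\Gamma_T\le d(\gamma_T+B^2/2)$ however large $m$ is, where $\gamma_T$ is the kernel's maximum information gain (Seeger et al., 2008).

### 2.2 The benchmark

For an arbitrary agent $\mathsf A$, with unlimited computation, define
$$
U_n(\mathsf A,M)=1+\sup_{s}\ \mathbb E^{\mathsf A}_{M,s}\max_{t\le n}|\mathrm{Reg}_t|,
\qquad
U_n^*=\inf_{\mathsf A}\ \mathbb E_{M\sim\nu_1}U_n(\mathsf A,M). \tag{1}
$$
The supremum is over start states, as is customary for regret bounds without resets (Jaksch et al., 2010). Section 4 compares $U_n^*$ with the optimal expected regret and shows that the supremum cannot be dropped.

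### 2.3 Exploration with frozen information gain

For a posterior $\nu$, let $I_\nu(z)$ be the mutual information between $M\sim\nu$ and one transition from $z$. Call an agent *frozen* if it does the following at every step:

- It chooses a discount $\gamma\in[0,1)$ and weights $\alpha_0,\alpha_1,\alpha_2\ge0$ by any rule, possibly random and history-dependent.
- It samples an action from the soft-optimal policy of the posterior-mean MDP, with stationary reward $\alpha_0r+\alpha_2I_\nu$ and entropy temperature $\alpha_1$. If $\alpha_1=0$, ties are broken uniformly.

This idealizes MaxInfoRL by giving it exact inference and exact planning in place of a learned critic. It includes its auto-tuning rule and its $\epsilon$-greedy variant.

We measure disagreement between models by the Hellinger metric, $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

## 3 CapInfoRL

We first show what goes wrong with a frozen bonus. The example motivates the algorithm.

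### 3.1 Frozen information gain has linear regret

**Theorem 3.1.** *For every $T$ there is a uniform prior on $O(\sqrt T)$ finite MDPs with $U_T^*\le67\sqrt T$, on which every frozen agent has $\mathrm{BR}_T\ge2T/3$.*

The proof is in Appendix A. One of $N$ distant rooms pays a reward, and one extra room slowly reveals which. In an ordinary room, one model disagrees strongly with the others. In the extra room, all models disagree slightly.

The one-step information gains are nearly equal, and a frozen agent expects to collect either of them forever. In fact an ordinary room has nothing more to teach after one step. The remedy is to stop crediting a model once it has been tested.

### 3.2 Exploration with capped information gain

CapInfoRL acts in phases of at most $n$ steps. We describe one phase, which starts from the current state and posterior $\nu$. Time is counted from the start of the phase.

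**Weighting the ensemble.** The agent keeps a baseline $\ell\in[0,1]$ for the reward it should be earning. Set
$$
w_\ell(M)=|g_M-\ell|+\frac1n,\qquad Z(\ell)=\mathbb E_\nu w_\ell,\qquad
q(M)=\frac{\nu(M)}2\Big(1+\frac{w_\ell(M)}{Z(\ell)}\Big).
$$
Thus $q$ adds weight to models under which the baseline is badly wrong.

**Choosing a reference model.** Planning takes place in a single MDP. At each $z$ it uses the most central member of the ensemble:
$$
\bar P(z)=P_{M(z)}(z),\qquad M(z)\in\arg\min_{M'}\ \mathbb E_{M\sim q}\,h\big(P_M(z),P_{M'}(z)\big). \tag{2}
$$

**Trading reward for information.** Given a budget $L$, let $H=\min\{n,\lceil L/(20Z(\ell))\rceil\}$. The phase ends at the first time $\tau$ at which either $\tau=H$ or the shortfall $\tau\ell-\sum_{t\le\tau}r_t$ exceeds $L$. Earning reward therefore buys time to explore.

The objective of a history-dependent policy $\pi$ is
$$
\Psi_L(\pi)=\bar{\mathbb E}^\pi\Big[\frac\tau n+\mathbb E_{M\sim q}\min\{1,S_M\}\Big],
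\qquad S_M=\sum_{t\le\tau}h^2\big(P_M(z_t),\bar P(z_t)\big), \tag{3}
$$
where $\bar{\mathbb E}$ is expectation in the reference model. Without the cap at 1, the second term would be a stationary disagreement bonus. Evaluating (3) requires no posterior updates inside the plan.

A *$\rho$-planner* is a measurable procedure that returns a policy $\pi$ and a number $\psi$ with
$$
\sup_{\pi'}\Psi_L(\pi')\le\psi\le\rho\,\Psi_L(\pi).
$$

**Auto-tuning the budget.** The budget takes the place of a temperature. The agent doubles it until $\psi$ reaches the constant $c_0=1/20000$. This target is the same for every task.

> **Algorithm 1: CapInfoRL.** Input: $\nu_1$, the numbers $g_M$, a lookahead $n$ and a $\rho$-planner. Set $\ell=0$ and repeat:
>
> 1. Let $y$ be a posterior median of $g_M$. If $Z(y)<Z(\ell)/2$, set $\ell\leftarrow y$.
> 2. Form $q$ and $\bar P$.
> 3. Call the planner for $L=1,2,4,\dots$ until it returns $\psi\ge c_0$.
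> 4. Run the returned policy in the environment until time $\tau$. Update the posterior.

**Regret of CapInfoRL.**

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every class, prior and start state, and all $2\le n\le T$, CapInfoRL satisfies*
$$
\mathrm{BR}_T\le C\rho\,U_n^*\Big(\frac Tn+\Gamma_{2T}+\log n\Big)\log n .
$$

Taking $n=T$ compares CapInfoRL with the best agent at the same horizon. If $U_n^*\le An^\beta$ for all $n$, taking $n\approx T/(1+\Gamma_{2T})$ gives $\tilde O(\rho A(1+\Gamma_{2T})^{1-\beta}T^\beta)$.

The proof is in Appendix B. Its main step shows that any low-regret agent, run inside the reference model, reaches the target $c_0$ on a budget comparable to its regret. CapInfoRL therefore never needs a much larger budget. Each phase then either lasts long or gains real information, and both time and information are limited.

### 3.3 Planning with a few checkpoints

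Objective (3) depends on the whole trajectory. Remembering a few past states is enough to optimize it approximately.

**Proposition 3.3.** *Let $\mathcal S,\mathcal A$ be finite, and let rewards be multiples of $1/T$. For every integer $k\ge1$ there is a planner with $\rho=2k\lceil n^{1/k}\rceil$. It solves one linear program of size $(|\mathcal S|T)^{O(k)}\,\mathrm{poly}(m,|\mathcal A|)$.*

The proof is in Appendix C. Rounding the rewards changes each $\mathrm{Reg}_t$, $t\le T$, by at most 1. Taking $n=T$ with $k=\lceil\log_2T\rceil$ or $k=\lceil2/\varepsilon\rceil$ gives the following. Running times count arithmetic operations and treat linear programs as solvable in polynomial time.

**Corollary 3.4.** *For every explicitly given prior on $m$ finite MDPs, CapInfoRL achieves*
$$
\mathrm{BR}_T=O\big(U_T^*\log^2T\,\log(mT)\big)
$$
*in time quasi-polynomial in the input size and $T$. For each fixed $\varepsilon>0$, it achieves $O_\varepsilon(U_T^*\,T^\varepsilon\log(2m))$ in polynomial time.*

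## 4 Consequences and limits

The proofs for this section are in Appendix D.

**Does CapInfoRL compete with the optimal expected regret?** It does, up to a $\sqrt T$ term. Let
$$
\mathrm{OPT}_n=\inf_{\mathsf A}\mathbb E_{M\sim\nu_1}\sup_s\mathbb E^{\mathsf A}_{M,s}\mathrm{Reg}_n ,
$$
which is at most the minimax regret of the class. Suppose that, for some $D\ge1$, each model has a function $v_M:\mathcal S\to[0,D]$ with
$$
\mathbb E_{s'\sim P_M(s,a)}\big[r(s')+v_M(s')\big]\le g_M+v_M(s)\quad\text{for all }s,a. \tag{4}
$$
This holds for finite weakly communicating MDPs whose optimal bias has span at most $D$. The algorithm does not need to know $D$.

**Corollary 4.1.** *Under (4), $U_n^*\le\mathrm{OPT}_n+11\sqrt{Dn}$. For an episodic problem with $T/D$ episodes of length $D$ and a fixed initial state, $U_T^*\le\mathrm{BR}^*_T+13\sqrt{DT}$, where $\mathrm{BR}_T^*$ is the regret of the Bayes-optimal agent.*

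**Is the guarantee only Bayesian?** With a suitable random prior, it holds model by model. Let $B$ be the factor multiplying $U_n^*$ in Theorem 3.2.

**Corollary 4.2.** *For every agent $\mathsf A$ there is a distribution over priors such that CapInfoRL, run with a prior drawn from it, satisfies $\mathbb E_M\mathrm{Reg}_T\le B\,U_n(\mathsf A,M)+1$ for every $M\in\mathcal M$.*

**Are the logarithms necessary?** Nearly two of the three are.

**Theorem 4.3.** *Fix $\varepsilon>0$. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial-time agent achieves*
$$
\mathrm{BR}_T=O\big(\log^{2-\varepsilon}(mT)\big)\cdot\big(U_T^*+\sqrt{DT}\big)
$$
*for all explicit priors on finite MDPs satisfying (4).*

**Must the benchmark allow every start state?** Some such condition is needed, because mistakes could otherwise be irreversible.

**Proposition 4.4.** *Under the same complexity assumption, no quasi-polynomial-time agent achieves $\mathrm{BR}_T\le T/8$ on all explicit priors whose Bayes-optimal regret from the given start state is at most $\sqrt T$.*

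## 5 Related works

**Intrinsic exploration.** Kolter and Ng (2009) approximate Bayes-optimal behavior with a count bonus for Dirichlet priors. Lattimore and Hutter (2014) use bursts of information-seeking to obtain asymptotic optimality. Sun et al. (2011) and Prajapat et al. (2024) stress that information gain is not an ordinary additive reward, and Joseph et al. (2026) propose a practical trajectory-dependent bonus. Kandemir and Çelikok (2026) prove linear regret for an information bonus with a fixed weight. Theorem 3.1 allows arbitrary adaptive weights.

**Regret in general model classes.** Without resets, guarantees are known for tabular MDPs (Jaksch et al., 2010), kernel dynamics (Sukhija et al., 2025b), and classes with a bounded eluder-type coefficient (He et al., 2024). These are sufficient conditions, and they do not compare the learner with the best agent for the given class.

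Information-directed sampling (Russo and Van Roy, 2018; Hao and Lattimore, 2022) and the decision-estimation coefficient (Foster et al., 2021, 2023) give general theories for bandit and episodic problems. From the latter we borrow the idea of running a competitor in a reference model.

**Approximation algorithms.** The closest algorithmic precedent is the work of Gupta et al. (2017) on adaptive traveling salesman problems. They identify a hidden scenario in phases, with noiseless tests and known movement in an undirected metric. We allow unknown stochastic dynamics and control cumulative regret.

The time decomposition in Proposition 3.3 follows Chekuri and Pál (2005), and the rounding is in the spirit of Garg et al. (2000). We recall a recent preprint of Rohwedder and Zenklusen with a similar guarantee for submodular MDPs, and claim no priority for that proposition. Lemma B.1 is a version of classical Hellinger-process inequalities (Jacod and Shiryaev, 2003). The robustness of (2) is the usual property of geometric medians (Minsker, 2015).

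## 6 Conclusion

Information gain suffices for near-optimal exploration in general MDPs without resets, provided the planner does not count the same information repeatedly. With this correction, one fixed information target works for every task.

The result has limitations. CapInfoRL is model-based, needs the exact posterior, and has large constants. We have not tested it empirically. Its dependence on $\Gamma_{2T}$ means that it does not sharpen the best specialized bounds, such as those for tabular MDPs. Two questions remain open: whether the third logarithm is necessary, and whether a polylogarithmic ratio is possible in polynomial time.

## A Proof of Theorem 3.1

Let $N=8\lceil\sqrt T\rceil$, with actions $0,\dots,N$. The agent starts at a hub. There, action $i$ leads to room $i$ in $N$ steps, along a corridor in which actions are ignored. In a room, action $0$ returns to the hub and every other action stays.

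The model $u$ is uniform on $\{1,\dots,N\}$. Staying in room $u$ pays 1 and all other rewards are 0, so $g_u=1$. Staying in room 0 displays $u$ with probability $1/N$ and a blank otherwise. The state records the location, the last reward and the last display. Only the location affects the future.

From any state, an agent can return to the hub, wait in room 0 until it sees $u$, and move to room $u$. This takes at most $4N+2$ steps in expectation. Hence $U_T^*\le4N+3\le67\sqrt T$.

Now consider a frozen agent at the hub, with a posterior that is uniform on $N'$ rooms.

- Staying in one of these rooms has mean reward $1/N'$. Its information gain is the entropy of a Bernoulli$(1/N')$ variable, which is at least $(\log N')/N'$.
- Staying in room 0 has reward 0 and information gain $(\log N')/N$.

So the combined reward $c_i$ for staying in any of the $N'$ rooms is at least that of room 0. The soft value of room $i$ is the fixed point of the monotone contraction
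$$
V\mapsto\operatorname{softmax}_{\alpha_1}\big(\gamma V_{\rm hub},\ c_i+\gamma V,\ \dots,\ c_i+\gamma V\big),
$$
where softmax means log-sum-exp at temperature $\alpha_1$. This fixed point is nondecreasing in $c_i$. The corridors are identical, so each of the $N'$ rooms is at least as likely to be chosen as room 0. Thus room 0 is chosen with probability at most $1/N'$.

Consider the run in which every reward is 0, stopped if the agent chooses room 0. It does not depend on $u$. It leaves the hub at most $\lceil T/N\rceil\le N/8$ times, always with a uniform posterior on $N'\ge7N/8$ rooms. It therefore chooses room 0 with probability at most $1/7$, and room $u$ with probability at most $1/8$.

If neither happens, it coincides with the real run, whose regret is then $T$. Regret is nonnegative, so $\mathrm{BR}_T\ge(1-\frac17-\frac18)T\ge2T/3$. ∎

## B Proof of Theorem 3.2

We use the standard facts that $h$ is a metric, $\mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$. Also, for $X\in[0,1]$,
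$$
\mathbb E_PX\le2\,\mathbb E_QX+4h^2(P,Q), \tag{5}
$$
which follows from $a\le2b+2(\sqrt a-\sqrt b)^2$.

Write $P^\pi$ for the law of a phase, including its actions and stopped at $\tau$, under kernel $P$. Write $P_\nu^\pi=\mathbb E_{M\sim\nu}P_M^\pi$.

The first lemma shows that capped disagreement measures the distance between trajectory laws, whatever their length.

**Lemma B.1.** *For kernels $P,Q$, let $S=\sum_{t\le\tau}h^2(P(z_t),Q(z_t))$. Then*
$$
\tfrac1{10}\,\mathbb E_P^\pi\min\{1,S\}\le h^2(P^\pi,Q^\pi)\le7\,\mathbb E^\pi_P\min\{1,S\}.
$$

*Proof.* All expectations are under $P^\pi$. Let $h_t=h(P(z_t),Q(z_t))$ and $u_t=\sqrt{dQ(z_t)/dP(z_t)}\,(s_{t+1})$, using the absolutely continuous part. Given the history through $z_t$,
$$
\mathbb Eu_t=1-h_t^2,\qquad \mathbb Eu_t^2\le1,\qquad \mathbb E(u_t-1)^2\le2h_t^2 .
$$
Let $\lambda=\prod_{t\le\tau}u_t$ and $\eta=h^2(P^\pi,Q^\pi)$. Action probabilities cancel, so $\mathbb E\lambda=1-\eta$ and $\mathbb E(\lambda-1)^2\le2\eta$.

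For the lower bound, $(1-x)e^x\le1$ gives $\mathbb E[\lambda e^S]\le1$. Hence $\mathbb E[\lambda S]\le\mathbb E[\lambda(e^S-1)]\le\eta$. Also $\Pr(\lambda<1/2)\le8\eta$. The bound follows from $\min\{1,S\}\le2\lambda S+\mathbf 1\{\lambda<1/2\}$.

For the upper bound, let $\phi(x)$ equal $x$ on $[0,1]$, $x-(x-1)^2/2$ on $[1,2]$, and $3/2$ beyond. It is nondecreasing, $\phi'$ is 1-Lipschitz, and $0\le x\phi'(x)\le1$. For $x\le2$, Taylor's theorem gives, conditionally on the history through $z_t$,
$$
\mathbb E\phi(xu_t)\ge\phi(x)-h_t^2-\tfrac{x^2}2\cdot2h_t^2\ge\phi(x)-5h_t^2 .
$$
For $x>2$ the final bound follows from the case $x=2$ by monotonicity.

Let $\lambda'$ be the product of those $u_t$ for which $\sum_{i\le t}h_i^2\le1$. This condition is known once $z_t$ is chosen, so $\mathbb E\phi(\lambda')\ge1-5\,\mathbb E\min\{1,S\}$. Since $\lambda'=\lambda$ when $S\le1$,
$$
1-\eta\ge\mathbb E\phi(\lambda)\ge\mathbb E\phi(\lambda')-\tfrac32\Pr(S>1)\ge1-7\,\mathbb E\min\{1,S\}.\qquad∎
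$$

Next we show that a large objective in the reference model implies progress in the real environment.

**Lemma B.2.** *For every policy $\pi$ and budget $L$,*
$$
\Psi_L(\pi)\le\frac2n\,\mathbb E_\nu^\pi\tau+40320\ \mathbb E_{M\sim q}\mathrm{KL}(P_M^\pi\|P_\nu^\pi).
$$

*Proof.* Fix $z$, a model $M'$ and a set $G$ with $q(G)\ge3/4$. Omit $z$ from the notation and let $x=h(\bar P,P_{M'})$.

By the triangle inequality, $h(P_M,\bar P)-h(P_M,P_{M'})$ is at least $x-2h(P_M,P_{M'})$, and also at least $-x$. Use the first bound on $G$ and the second outside $G$. By (2), the $q$-mean of this difference is at most 0. Hence $x\le4\,\mathbb E_q[\mathbf 1_Gh(P_M,P_{M'})]$, and so
$$
h^2\big(\bar P(z),P_{M'}(z)\big)\le16\,\mathbb E_{M\sim q}\big[\mathbf 1_G\,h^2(P_M(z),P_{M'}(z))\big]. \tag{6}
$$

Now fix a trajectory. Let $S_{MM'}=\sum_{t\le\tau}h^2(P_M(z_t),P_{M'}(z_t))$ and $a=\mathbb E_{M\sim q}\min\{1,S_{MM'}\}$. If $a\le1/4$, the set $G=\{M:S_{MM'}\le1\}$ has mass at least $3/4$, and summing (6) gives $S_{M'}\le16a$. So in every case $\min\{1,S_{M'}\}\le16a$.

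Take expectations under $P_{M'}^\pi$ and apply both sides of Lemma B.1:
$$
h^2(P_{M'}^\pi,\bar P^\pi)\le7\cdot16\cdot10\ \mathbb E_{M\sim q}h^2(P_M^\pi,P_{M'}^\pi).
$$
By the triangle inequality, $h^2(P_M^\pi,P_{M'}^\pi)\le\mathrm{KL}(P_M^\pi\|P_\nu^\pi)+\mathrm{KL}(P_{M'}^\pi\|P_\nu^\pi)$. Averaging over $M'\sim q$ gives
$$
\eta:=\mathbb E_qh^2(P_M^\pi,\bar P^\pi)\le2240\ \mathbb E_q\mathrm{KL}(P_M^\pi\|P_\nu^\pi).
$$

By Lemma B.1, the second term of (3) is at most $10\eta$. By (5) and $\nu\le2q$, the first is at most $2\mathbb E_\nu^\pi\tau/n+8\eta$. ∎

The next lemma bounds the budget. Its key observation is that a low-regret agent reveals $g_M$ through the reward it earns.

**Lemma B.3.** *Fix an agent $\mathsf A$. Write $U_M=U_n(\mathsf A,M)$ and $U=\mathbb E_\nu U_M$. If $L\ge2000U$, then $\sup_\pi\Psi_L(\pi)\ge c_0$.*

*Proof.* Write $Z=Z(\ell)\le2$ and $w=w_\ell$. A median minimizes $Z(\cdot)$, so Step 1 of the algorithm ensures
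$$
Z(y)\ge Z/2\quad\text{for all }y. \tag{7}
$$
Let $\pi$ run $\mathsf A$ afresh from the current state. Suppose $\Psi_L(\pi)<c_0$. Lemma B.1 then gives $\mathbb E_qh^2(P_M^\pi,\bar P^\pi)\le7c_0$.

*The budget is rarely exhausted.* Let $F$ be the event that the shortfall at time $\tau$ exceeds $L$. Under $M$, the shortfall up to time $H$ is at most $\max_{t\le n}|\mathrm{Reg}_t|+Hw(M)$. Since $HZ\le L/20+2$, Markov's inequality gives
$$
P_\nu^\pi(F)\le(U+HZ)/L\le0.1 .
$$
Also $\mathbb E_\nu\mathrm{TV}(P_M^\pi,\bar P^\pi)\le\sqrt{28c_0}<0.1$. Hence $\bar P^\pi(F^c)\ge0.8$.

On $F^c$ we have $\tau=H$. If $H=n$, this gives $\Psi_L(\pi)\ge0.8$, a contradiction. So $n>H\ge L/(20Z)\ge100U/Z$. In particular, $1/n\le Z/100$.

*Most models have nearly the same gain.* Call $M$ *near* if $\mathrm{TV}(P_M^\pi,\bar P^\pi)\le0.1$, and *far* otherwise. A far model has $h^2(P_M^\pi,\bar P^\pi)>1/200$, so $q(\text{far})\le1400c_0=0.07$. By the definition of $q$,
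$$
\nu(\text{far})+\mathbb E_\nu[w;\text{far}]/Z\le0.14. \tag{8}
$$

On $F^c$, let $Y=H^{-1}\sum_{t\le H}r_t$. Let $y$ be a median of $Y$ under $\bar P^\pi(\cdot\mid F^c)$. Under a near model, each of $F^c\cap\{Y\le y\}$ and $F^c\cap\{Y\ge y\}$ has probability at least $0.3$. On one of them, $|\mathrm{Reg}_H|\ge H|g_M-y|$. So $U_M\ge0.3H|g_M-y|$, and
$$
\mathbb E_\nu\big[|g_M-y|;\text{near}\big]\le\frac U{0.3H}\le\frac Z{30}.
$$

The triangle inequality gives $|y-\ell|\,\nu(\text{near})\le Z/30+Z$, so $|y-\ell|\le2Z$. By (8),
$$
\mathbb E_\nu\big[|g_M-y|;\text{far}\big]\le\mathbb E_\nu[w;\text{far}]+2Z\,\nu(\text{far})\le0.28Z .
$$
Therefore $Z(y)\le(\frac1{30}+0.28+0.01)Z<Z/2$, contradicting (7). ∎

We now sum over phases. Call a phase *active* if it starts by time $T$. The active phases have total length at most $2T$.

Let $\mathcal F_j$ be the history at the start of phase $j$, and index that phase's quantities by $j$. Define
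$$
X_j=\mathbb E_{\nu_j}U_M,\qquad K_j(M)=\mathrm{KL}\big(P_M^{\pi_j}\,\|\,P_{\nu_j}^{\pi_j}\big).
$$
After the last active phase, freeze the history and set $\tau_j=0$ and $K_j=0$. Then $X_j$ is a martingale with values in $[1,n+1]$. Put $\Lambda=\Gamma_{2T}+\log(n+1)$.

**Lemma B.4.** $\ \mathbb E\sum_jX_j\,\mathbb E_{q_j}K_j\le2e\,\Lambda\,X_1\log(4n(n+1))$.

*Proof.* Consider the law, given $\mathcal F_j$, of all remaining active phases. Let $\kappa_j(M)$ be the KL divergence of this law under $M$ from its $\nu_j$-mixture. By the chain rule,
$$
\kappa_j(M)=K_j(M)+\mathbb E_M[\kappa_{j+1}(M)\mid\mathcal F_j]. \tag{9}
$$

Let $\omega$ be either the constant 1 or some $w_\ell$, and let $\mu\propto\omega\nu_j$. Then $\mu\le(n+1)\nu_j$. The mean $\mathbb E_\mu\kappa_j$ is the mutual information under $\mu$, plus the divergence of the $\mu$-mixture from the $\nu_j$-mixture. So $\mathbb E_\mu\kappa_j\le\Lambda$, and
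$$
F_j(\omega):=\mathbb E_{\nu_j}\big[\omega\,(1+\kappa_j/\Lambda)\big]\in\big[\mathbb E_{\nu_j}\omega,\ 2\,\mathbb E_{\nu_j}\omega\big]. \tag{10}
$$

Take either $\omega_j=1$ for all $j$, or $\omega_j=w_{\ell_j}$ for all $j$. Write $F_j=F_j(\omega_j)$ and $K_j^\omega=\mathbb E_{\nu_j}[\omega_jK_j]/\mathbb E_{\nu_j}\omega_j$.

The baseline changes only if this halves $Z$. So (10) gives $F_{j+1}(\omega_{j+1})\le F_{j+1}(\omega_j)$. Together with (9) and (10),
$$
\mathbb E[F_{j+1}\mid\mathcal F_j]\le F_j-\frac{\mathbb E_{\nu_j}[\omega_jK_j]}\Lambda\le F_j\Big(1-\frac{K_j^\omega}{2\Lambda}\Big).
$$

Let $\theta=1/\log(4n(n+1))$ and $\Phi_j=X_j^{1-\theta}F_j^\theta$. By Hölder's inequality,
$$
\mathbb E[\Phi_{j+1}\mid\mathcal F_j]\le\Phi_j\Big(1-\frac{\theta K_j^\omega}{2\Lambda}\Big).
$$
Summing gives $\mathbb E\sum_j\Phi_jK_j^\omega\le2\Lambda\Phi_1/\theta$.

The ratio $F_j/X_j$ lies in $[1/(n(n+1)),4]$. Hence $\Phi_j/X_j=(F_j/X_j)^\theta$ varies by at most a factor $e$, and
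$$
\mathbb E\sum_jX_jK_j^\omega\le2e\Lambda X_1/\theta .
$$
Finally, $\mathbb E_{q_j}K_j$ is the average of $K_j^\omega$ over the two choices of weights. ∎

*Proof of Theorem 3.2.* Fix $\mathsf A$. By Lemma B.3, the doubling in an active phase stops with $L_j\le4000X_j$.

On every prefix of the phase, the shortfall is at most $L_j+1$. So the regret on that prefix is at most $L_j+1+H_jw_{\ell_j}(M)$. The conditional mean of this bound is at most $L_j+3+L_j/20\le5L_j$. Hence
$$
\mathrm{BR}_T\le20000\ \mathbb E\sum_{j\text{ active}}X_j .
$$

Each active phase has $\Psi_{L_j}(\pi_j)\ge c_0/\rho$. By Lemma B.2,
$$
\mathbb E\sum_{j\text{ active}}X_j\le\frac\rho{c_0}\Big(\frac2n\,\mathbb E\sum_jX_j\tau_j+40320\ \mathbb E\sum_jX_j\,\mathbb E_{q_j}K_j\Big).
$$

Lemma B.4 bounds the second sum. For the first, $\sum_jX_j\tau_j\le2T\max_jX_j$. Integrating the maximal inequality $\Pr(\max_jX_j\ge x)\le X_1/x$ gives $\mathbb E\max_jX_j\le X_1(1+\log(n+1))$. Altogether,
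$$
\mathrm{BR}_T\le C\rho X_1\Big(\frac Tn+\Gamma_{2T}+\log n\Big)\log n .
$$
The algorithm does not depend on $\mathsf A$, so we may take the infimum of $X_1$ over $\mathsf A$. ∎

## C Proof of Proposition 3.3

Augment the state with the time and the accumulated reward, and add an absorbing state for a finished phase. Call the augmented state $x$. It takes $|\mathcal S|\,T^{O(1)}$ values. Then
$$
\Psi_L(\pi)=\sum_ip_i\ \bar{\mathbb E}^\pi\min\Big\{1,\sum_td_i(x_t,a_t)\Big\}.
$$
Here each model $M$ contributes $p_M=q(M)$ and $d_M=h^2(P_M,\bar P)$. One further index contributes $p_i=1$ and $d_i=1/n$. All $d_i$ lie in $[0,1]$ and vanish at the absorbing state.

**Checkpoints.** Let $b=\lceil n^{1/k}\rceil$ and index time by $0\le t<b^k$. Put $t_j=b^j\lfloor t/b^j\rfloor$, and define the memory
$$
\xi_t=(x_{t_0},\dots,x_{t_{k-1}}).
$$
A *block* is an interval $[c,c+b^j)$ with $0\le j<k$ and $c$ divisible by $b^j$. Base-$b$ expansion gives three facts:

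1. $\xi_{t+1}$ is determined by $\xi_t$ and $x_{t+1}$.
2. If $t$ lies in a block starting at $c$, then $\xi_c$ is determined by $\xi_t$.
3. The times after any $t$ form a disjoint union of at most $(b-1)k$ blocks.

**The linear program.** By fact 1, the memory is the state of an MDP. Let the variables $\mu_t(\xi,a)\ge0$ satisfy its usual occupancy flow constraints. Add variables $y_{i,t}$ satisfying
$$
0\le y_{i,t}(\xi,a)\le d_i(x,a)\,\mu_t(\xi,a),
$$
where $x$ is the current state in $\xi$. For every $i$, every block $J$ starting at $c$, and every memory $\xi'$, require
$$
\sum_{t\in J}\ \sum_{(\xi,a):\ \xi_t=\xi\text{ implies }\xi_c=\xi'}y_{i,t}(\xi,a)\ \le\ \sum_a\mu_c(\xi',a). \tag{11}
$$
Maximize $\sum_ip_i\sum_{t,\xi,a}y_{i,t}(\xi,a)$, and let $\psi$ be the optimum. The program has the stated size.

**It is a relaxation.** Given any policy, let $\mu_t$ be the law of $(\xi_t,a_t)$. Let $\delta_{i,t}$ be the increase at time $t$ of $\min\{1,\sum_{u\le t}d_i(x_u,a_u)\}$. Set
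$$
y_{i,t}(\xi,a)=\bar{\mathbb E}[\delta_{i,t};\ \xi_t=\xi,\ a_t=a].
$$
Since $\delta_{i,t}\le d_i$ and $\sum_t\delta_{i,t}\le1$, this is feasible. Its value is the policy's objective. So $\psi\ge\sup\Psi_L$.

**Rounding.** Take an optimal solution, and let $\pi$ choose $a_t$ in proportion to $\mu_t(\xi_t,\cdot)$. Then $\xi_t$ is a Markov chain and $(\xi_t,a_t)$ has law $\mu_t$. Fix $i$ and define
$$
Y_t=\frac{y_{i,t}(\xi_t,a_t)}{\mu_t(\xi_t,a_t)}\le d_i(x_t,a_t),\qquad W=\sum_tY_t .
$$
Then $\mathbb EW=\sum_{t,\xi,a}y_{i,t}(\xi,a)$.

By (11), fact 2 and the Markov property, the sum of $Y_u$ over a block has conditional mean at most 1 given the history at its start. Fact 3 then gives
$$
\mathbb EW^2=\sum_t\mathbb EY_t^2+2\sum_t\mathbb E\Big[Y_t\sum_{u>t}Y_u\Big]\le\big(1+2(b-1)k\big)\,\mathbb EW .
$$
If $\mathbb EW>0$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\min\{1,W\}\ge\mathbb E\frac W{1+W}\ge\frac{(\mathbb EW)^2}{\mathbb E[W+W^2]}\ge\frac{\mathbb EW}{2bk}.
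$$
Multiplying by $p_i$ and summing gives $\Psi_L(\pi)\ge\psi/(2bk)$. ∎

## D Proofs for Section 4

**Proof of Corollary 4.1.** Fix an agent, a model and a start state, and let $R=\mathbb E\,\mathrm{Reg}_n\in[-n,n]$. We show that $1+\mathbb E\max_{t\le n}|\mathrm{Reg}_t|\le R+11\sqrt{Dn}$. This is trivial if $D>n$, so assume $D\le n$.

Write $v_t=v_M(s_t)$, and let $\mathbb E_t$ condition on the history through $z_t$. By (4),
$$
\delta_t=g_M+v_t-\mathbb E_t[r_t+v_{t+1}]\ge0 .
$$
We have $\mathrm{Reg}_t=A_t+N_t+v_{t+1}-v_1$. Here $A_t=\sum_{u\le t}\delta_u$, and $N_t$ is the martingale with increments $\mathbb E_t[r_t+v_{t+1}]-r_t-v_{t+1}$. In particular, $\mathbb EA_n\le R+D$.

Since $v_t-\mathbb E_tv_{t+1}\le\delta_t+1$, telescoping $v_t^2$ gives
$$
\mathbb E\sum_t\mathrm{Var}_t(v_{t+1})\le D^2+\mathbb E\sum_t\big[v_t^2-(\mathbb E_tv_{t+1})^2\big]\le D^2+2D(\mathbb EA_n+n)\le7Dn .
$$
So $\mathbb EN_n^2\le n/2+14Dn\le15Dn$. By Doob's inequality,
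$$
1+\mathbb E\max_{t\le n}|\mathrm{Reg}_t|\le1+R+2D+2\sqrt{15Dn}\le R+11\sqrt{Dn}.
$$

In the episodic case, include the step index in the state. Then $g_M$ is the optimal episode return divided by $D$. With $j$ steps remaining, the optimal remaining return minus $jg_M$ has span at most $D$ and, after a shift, satisfies (4).

From any state, an agent can wait fewer than $D$ steps for a reset and then run the Bayes-optimal agent. This adds at most $2D$ to the regret in each model. So $\mathrm{OPT}_T\le\mathrm{BR}_T^*+2D$, and the claim follows. ∎

**Proof of Corollary 4.2.** Let $R(\nu,M)$ be the expected regret in $M$ of CapInfoRL with prior $\nu$. The agent may act arbitrarily after a history that is impossible under $\nu$. By Theorem 3.2, for every $\nu$,
$$
\mathbb E_{M\sim\nu}\big[R(\nu,M)-B\,U_n(\mathsf A,M)\big]\le0 .
$$
The payoffs are bounded and $\mathcal M$ is finite. By the minimax theorem, some mixture of priors has payoff at most 1 against every $M$. ∎

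**Proof of Theorem 4.3.** In the group Steiner problem we are given a rooted graph and groups of vertices. We seek a cheapest connected subgraph that contains the root and meets every group. Halperin and Krauthgamer (2003) show, by a quasi-polynomial reduction, that approximating it within $\log^{2-\varepsilon}$ of the input size gives randomized quasi-polynomial algorithms for NP.

By the usual guessing, rounding and subdivision, we may assume a connected graph with unit edges, at a constant loss. Let $N$ bound the numbers of vertices and groups. Assume the root is in no group, and let $c^*\in[1,N]$ be the optimum.

Glue $Q=224N^4$ copies of the graph at the root, where the agent starts. Set $T=112QN^3$. The agent may move along an edge for reward 0, or rest for reward $1/2$.

- The null model has prior probability $1/2$ and gain $1/2$.
- The remaining probability is uniform over pairs of a copy and a group. In such a model, resting in that group of that copy pays 1, and the gain is 1.

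Graph distances give (4) with $D=2N$, so $\sqrt{DT}=Q$. From any state, an agent can go to the root and tour an optimal tree in every copy, resting once at each vertex. It stays if it finds reward 1, and rests after the tour otherwise. Hence $U_T^*\le6Qc^*$.

Suppose an agent has $\mathrm{BR}_T\le\alpha(U_T^*+\sqrt{DT})\le7\alpha Qc^*$, with $\alpha\le N$. Simulate it in the null model. Regret is nonnegative in every model, which gives two bounds.

- Each move costs $1/2$, so the expected number of moves is at most $28\alpha Qc^*$.
- If the run misses a group, the run in the corresponding model is identical and has regret at least $T/2$. So the expected number of missed groups is at most $28\alpha Q^2Nc^*/T\le Q/4$.

Pick a copy uniformly. By Markov's inequality, with probability at least $1/2$ the run meets all its groups and makes at most $112\alpha c^*$ moves in it. The traversed edges are then a $112\alpha$-approximation. Since $\log(mT)=O(\log N)$, the theorem follows. ∎

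**Proof of Proposition 4.4.** By Feige (1998), it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most two thirds of it. We may assume the universe has at least 12 elements.

Let the model be a uniformly random element $u$. In each of the first $k$ steps the agent names a set, earns 0, and is shown $u$ if the set contains it. It then names an element. It earns 1 forever if the element is $u$, and 0 forever otherwise. Take $g_u=1$ and $T=(k+1)^2$.

In the first case, the Bayes-optimal regret is at most $k+1=\sqrt T$. In the second, any agent is correct with probability at most $2/3+1/12$, so its regret is at least $T/4$. Repeatedly simulating an agent with the stated guarantee would distinguish the two cases. ∎
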